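# MINIMAL RESIDUAL METHOD WITH SHORT RESTARTS STRONGER THAN POLYNOMIAL PRECONDITIONING OF ARBITRARILY HIGH DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faber, Joubert, Knill, and Manteuffel found a real $4\times4$ matrix for which GMRES(3) converges for every initial vector, although no polynomial preconditioner of degree 2 gives a strict contraction in the 2-norm. This paper shows that the degree can be raised to the limit set by the Cayley–Hamilton theorem without lengthening the restart. For every $N\ge4$ there is a nonempty open set of real $N\times N$ matrices for which GMRES(3) converges for every initial vector, while every nonzero polynomial preconditioner of degree at most $N-2$ increases the norm of some residual. Over the complex numbers the same holds for GMRES(2). The restart lengths, the degree, and the condition on $N$ are all best possible. We also construct, for each $m$, a real matrix of order at most $2m+6$ for which no preconditioner of degree less than $m$ gives a strict contraction, while each cycle of GMRES(3) multiplies the residual norm by at most $1-c/m$, with $c>0$ an absolute constant. The order $1/m$ is sharp among direct sums of a $4\times4$ matrix and a normal matrix.

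**Key words.** linear systems, nonnormal matrix, restarted GMRES, ideal GMRES, polynomial preconditioning, stagnation, generalized field of values

**AMS subject classifications.** 65F10, 15A60

## 1. Introduction.

Consider a linear system $Au=b$ with $A\in\mathbb K^{N\times N}$, where $\mathbb K=\mathbb R$ or $\mathbb C$. One cycle of a polynomial method replaces the residual $r$ by $(I-Aq(A))r$ for some polynomial $q$. The restarted minimal residual method GMRES($s$) [10] chooses $q$ afresh in each cycle, so as to minimize the 2-norm of the new residual subject to $\deg q<s$. Polynomial preconditioning of the basic iteration fixes one $q$ in advance. The best factors per cycle that the two approaches can guarantee are

$$
\psi_{s,\mathbb K}(A)=\max_{v\in\mathbb K^N,\ \|v\|=1}\ \min_{\deg q<s}\|(I-Aq(A))v\|,\qquad
\varphi_m(A)=\min_{\deg q<m}\|I-Aq(A)\|. \tag{1}
$$

These are also called the worst-case and the ideal GMRES bounds [6]. If $\psi_{s,\mathbb K}(A)<1$, then GMRES($s$) converges geometrically for every initial vector. If $\varphi_m(A)=1$, then every preconditioner of degree less than $m$ fails to reduce some residual.

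The bounds $\psi_{s,\mathbb K}$ and $\varphi_s$ coincide when $s=1$ or $A$ is normal [5], [7]. Faber, Joubert, Knill, and Manteuffel [2] showed that they can differ, by constructing $A\in\mathbb R^{4\times4}$ with

$$
\psi_{3,\mathbb R}(A)<\varphi_3(A)=1. \tag{2}
$$

Toh [11] gave $4\times4$ matrices for which the ratio $\psi_3/\varphi_3$ is arbitrarily small. Faber, Liesen, and Tichý [3] extended his family to matrices of even order, for which they observed numerically that $\psi_s<\varphi_s$ for $3\le s<N$. Their later paper [4] gives general conditions for equality.

These results compare polynomials of equal degree. A fixed polynomial is cheap to apply, however, and one can afford to give it a much higher degree than the restart length. It is therefore natural to ask whether $\psi_{s,\mathbb K}(A)<1$ forces $\varphi_m(A)<1$ for some $m$ that depends only on $s$. The examples above also leave out the case $s=2$.

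We answer both questions by determining all parameters for which (2) has an analogue. Put $s_{\mathbb R}=3$ and $s_{\mathbb C}=2$. For $1\le s\le m$, we prove that a matrix $A\in\mathbb K^{N\times N}$ with

$$
\psi_{s,\mathbb K}(A)<\varphi_m(A)=1 \tag{3}
$$

exists if and only if

$$
s\ge s_{\mathbb K}\quad\text{and}\quad N\ge\max\{4,\,m+1\}. \tag{4}
$$

Thus GMRES(3), or GMRES(2) in the complex case, can converge for every initial vector while ideal GMRES stagnates until the very last step. The theorem of [2] is the case $\mathbb K=\mathbb R$, $N=4$, $s=m=3$. We also show that the advantage need not be exponentially small: there are real matrices of order at most $2m+6$ with $\varphi_m(A)=1$ and $\psi_{3,\mathbb C}(A)\le1-c/m$.

Three ingredients come from earlier work. The criteria for stagnation are those of [2]. Our $4\times4$ blocks use Toh's bidiagonal pattern [11], with a different spectrum. The weights in Step 4 of §4 are those of the system for complete stagnation studied by Zavorin, O'Leary, and Elman [12]. The new idea is to make the generalized field of values of a small block miss a whole cone with vertex at the origin. Large eigenvalues can then be added that defeat polynomials of high degree without stopping GMRES($s$).

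The paper proceeds as follows. General tools are collected in §2, and the necessity of (4) is shown in §3. The counterexamples are constructed in §4, and convergence rates are treated in §5. Open questions are discussed in §6.

## 2. General results on stagnation.

### 2.1. Definitions and known criteria.

Write $(M)_H=(M+M^*)/2$. For real $A$, the minima in (1) do not change if complex polynomials are admitted, provided $v$ is real; take real parts. In particular $\psi_{s,\mathbb R}(A)\le\psi_{s,\mathbb C}(A)$. Both bounds are nonincreasing in their index.

The generalized field of values of the first $n$ powers of $A$ is the compact set

$$
F_{n,\mathbb K}(A)=\{(v^*Av,\dots,v^*A^nv):\ v\in\mathbb K^N,\ \|v\|=1\}.
$$

**THEOREM 2.1** ([2, Theorems 2.7 and 2.8]). *For $A\in\mathbb K^{N\times N}$, we have $\psi_{n,\mathbb K}(A)=1$ if and only if $0\in F_{n,\mathbb K}(A)$. We have $\varphi_n(A)=1$ if and only if $0$ lies in the convex hull $\operatorname{cvx}F_{n,\mathbb K}(A)$.*

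The theorem is stated in [2] for nonsingular $A$. For singular $A$, a null vector shows that all four conditions hold.

We will use a robust form of the condition $\varphi_m(A)=1$. Call $A$ *$m$-indefinite* if $(f(A))_H$ has a negative eigenvalue for every nonzero complex polynomial $f$ with $\deg f\le m$ and $f(0)=0$.

**PROPOSITION 2.2.** *If $A$ is $m$-indefinite, then $\|I-Aq(A)\|>1$ for every nonzero $q$ with $\deg q<m$, and so $\varphi_m(A)=1$. The $m$-indefinite matrices form an open subset of $\mathbb C^{N\times N}$, and so do the matrices with $0\notin F_{s,\mathbb C}(A)$.*

*Proof.* Some unit vector $v$ has $\operatorname{Re}v^*Aq(A)v<0$. Hence $\|I-Aq(A)\|\ge\operatorname{Re}v^*(I-Aq(A))v>1$. Openness follows from continuity and the compactness of the unit spheres of coefficient vectors $f$ and of vectors $v$. □

### 2.2. Adding large eigenvalues.

Define the closed convex cone

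$$
\Gamma=\{\zeta\in\mathbb C:\ |\operatorname{Im}\zeta|\le9\operatorname{Re}\zeta\}.
$$

It satisfies $|\zeta|\le10\operatorname{Re}\zeta$, and its interior contains every nonzero $\zeta$ with $|\arg\zeta|\le2\pi/5$. The next lemma shows that a block whose generalized field of values avoids this cone tolerates any number of suitably placed large eigenvalues.

**LEMMA 2.3.** *Let $s\ge2$, and suppose that the square matrix $T$ satisfies, for all complex unit vectors $x$,*

$$
x^*T^jx=0\quad(1\le j<s)\qquad\Longrightarrow\qquad(-1)^s\,x^*T^sx\notin\Gamma. \tag{5}
$$

*Then there is $R_0$ such that $0\notin F_{s,\mathbb C}(T\oplus B)$ for every normal matrix $B$ whose eigenvalues satisfy $|\lambda|\ge R_0$ and $(-1)^{s+1}\lambda^s\in\Gamma$.*

*Proof.* Otherwise, for arbitrarily large $R_0$, there are such a matrix $B$ and a unit vector $(x,y)$ with

$$
x^*T^jx+y^*B^jy=0,\qquad 1\le j\le s.
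$$

Let $y_l$ be the coordinates of $y$ in an orthonormal eigenbasis of $B$. The equation for $j=s$ gives

$$
(-1)^sx^*T^sx=\sum_l|y_l|^2(-1)^{s+1}\lambda_l^s\in\Gamma .
$$

Taking real parts, we find $\sum_l|y_l|^2|\lambda_l|^s\le10\|T^s\|$. Therefore $\|y\|^2$ and the numbers $y^*B^jy$, $1\le j<s$, are $O(1/R_0)$. As $R_0\to\infty$, any limit point of the vectors $x$ is a unit vector that violates (5). □

## 3. Cases without counterexamples.

The restrictions in (4) follow from three known convexity theorems.

(a) The field of values of one complex matrix is convex (Toeplitz–Hausdorff). The set $F_{1,\mathbb R}(A)$ is an interval.

(b) For $N\ge3$, the image of the unit sphere of $\mathbb R^N$ under a pair of real quadratic forms is convex (Brickman [1]).

(c) For $N\le3$ and commuting matrices $A_1,\dots,A_n\in\mathbb C^{N\times N}$, the set $\{(v^*A_jv)_{j=1}^n:\ v\in\mathbb C^N,\ \|v\|=1\}$ is convex (Lau, Li, and Poon [8]).

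Convexity can fail for larger commuting matrices [8], [9].

**PROPOSITION 3.1.** *If $1\le s\le m$ and some $A\in\mathbb K^{N\times N}$ satisfies* (3), *then* (4) *holds.*

*Proof.* Since $\psi_{s,\mathbb K}(A)<1$, the matrix $A$ is nonsingular. The Cayley–Hamilton theorem gives $\varphi_N(A)=0$, so $N\ge m+1$.

We also have $\varphi_s(A)\ge\varphi_m(A)=1$. By Theorem 2.1, the set $F_{s,\mathbb K}(A)$ is not convex. Hence $s\ge2$ by (a).

If $\mathbb K=\mathbb R$, then $N\ge3$ and (b) excludes $s=2$. Thus $s\ge3$ and $N\ge m+1\ge4$. If $\mathbb K=\mathbb C$, then (c) gives $N\ge4$. □

## 4. Counterexamples in every dimension.

In this section we prove the main result.

**THEOREM 4.1.** *Let $N\ge4$, and let $s_{\mathbb R}=3$ and $s_{\mathbb C}=2$. There is a nonempty open set of matrices $A\in\mathbb K^{N\times N}$ such that*

$$
\psi_{s_{\mathbb K},\mathbb K}(A)\le\psi_{s_{\mathbb K},\mathbb C}(A)<1=\varphi_{N-1}(A).
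$$

*Moreover, on this set $\|I-Aq(A)\|>1$ for every nonzero polynomial $q$ of degree at most $N-2$.*

Write $s=s_{\mathbb K}$. By Theorem 2.1 and Proposition 2.2, it suffices to find one $(N-1)$-indefinite matrix $A\in\mathbb K^{N\times N}$ with $0\notin F_{s,\mathbb C}(A)$. The construction has five steps.

*Step 1: Define a block of order four.* For $\epsilon>0$ let

$$
T=\begin{pmatrix}a&\epsilon\omega&0&0\\0&1&1/\epsilon&0\\0&0&1&\epsilon\omega\\0&0&0&b\end{pmatrix},\qquad
(a,b,\omega)=\begin{cases}(1,\ 2,\ 10),&\mathbb K=\mathbb R,\\ (3+2i,\ 3-2i,\ 8/3),&\mathbb K=\mathbb C.\end{cases}
$$

The characteristic polynomial $\chi$ of $T$ is real, and $\chi(0)=ab>0$. Since the superdiagonal has no zero entry, $\chi$ is also the minimal polynomial.

Put $W=T-I$, $\alpha=a-1$, and $\beta=b-1$. With $E_{jl}=e_je_l^*$, let

$$
U=\alpha^2E_{11}+\omega E_{13},\qquad V=\beta^2E_{44}+\omega E_{24}.
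$$

Direct multiplication shows that, as $\epsilon\to0$,

$$
\epsilon W\to E_{23},\qquad W^2\to U+V,\qquad W^3\to\alpha U+\beta V. \tag{6}
$$

*Step 2: Verify* (5) *for small $\epsilon$.* Consider a sequence $\epsilon\to0$ and complex unit vectors $x_\epsilon\to x$ with $x_\epsilon^*Tx_\epsilon=0$. Then $x_\epsilon^*Wx_\epsilon=-1$, and (6) gives $\bar x_2x_3=0$. Since $T^2=W^2+2T-I$, we also have

$$
x_\epsilon^*T^2x_\epsilon\to\zeta:=x^*(U+V)x-1 .
$$

First let $\mathbb K=\mathbb R$, so that $\alpha=0$ and $\beta=1$. Assume in addition that $x_\epsilon^*T^2x_\epsilon=0$. Then $x^*(U+V)x=1$ and

$$
x_\epsilon^*T^3x_\epsilon=1+x_\epsilon^*W^3x_\epsilon\to1+x^*Vx.
$$

If $x_3=0$, then $x^*Ux=0$ and so $x^*Vx=1$. If $x_2=0$, then $x^*Vx=|x_4|^2$. In both cases the limit is real and at least 1. By compactness, for every sufficiently small $\epsilon$ and every complex unit vector $x$,

$$
x^*Tx=x^*T^2x=0\quad\Longrightarrow\quad\operatorname{Re}x^*T^3x>0. \tag{7}
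$$

This implies (5) with $s=3$.

Now let $\mathbb K=\mathbb C$. Here $\alpha^2=8i$ and $\beta^2=-8i$, so

$$
\zeta=8i(|x_1|^2-|x_4|^2)+\tfrac83(\bar x_1x_3+\bar x_2x_4)-1 .
$$

If $x_2=0$, then $\|x\|=1$ gives

$$
\operatorname{Re}\big[(1+\tfrac i9)\zeta\big]\le-\tfrac{17}9|x_1|^2-|x_3|^2-\tfrac19|x_4|^2+\tfrac{8\sqrt{82}}{27}|x_1||x_3| .
$$

The right side is negative, because

$$
\Big(\frac{8\sqrt{82}}{27}\Big)^2=\frac{5248}{729}<\frac{5508}{729}=4\cdot\frac{17}9 .
$$

If $x_3=0$, the same estimate holds for $\operatorname{Re}[(1-\frac i9)\zeta]$ with $(x_1,x_3,x_4)$ replaced by $(x_4,x_2,x_1)$. In both cases $\zeta\notin\Gamma$. Since $\Gamma$ is closed, compactness gives (5) with $s=2$ for every sufficiently small $\epsilon$.

*Step 3: Represent evaluation at the origin on cubics.* On the real space of Hermitian $4\times4$ matrices, define

$$
L_\epsilon(X)=(\operatorname{tr}X,\ \epsilon\operatorname{tr}XW,\ \operatorname{tr}XW^2,\ \operatorname{tr}XW^3)\in\mathbb R\times\mathbb C^3 .
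$$

By (6), these linear maps converge to

$$
L_0(X)=\big(\operatorname{tr}X,\ X_{32},\ \operatorname{tr}X(U+V),\ \operatorname{tr}X(\alpha U+\beta V)\big).
$$

The map $L_0$ is onto. Indeed, $\alpha\ne\beta$, and the entries $X_{22}$, $X_{32}$, $X_{31}$, $X_{42}$ control $\operatorname{tr}X$, $X_{32}$, $\operatorname{tr}XU$, $\operatorname{tr}XV$ independently.

For $\mathbb K=\mathbb R$ and $\mathbb K=\mathbb C$, respectively, take the positive definite matrix

$$
X_0=\frac1{40}\begin{pmatrix}10&0&8&0\\0&10&0&-5\\8&0&10&0\\0&-5&0&10\end{pmatrix},\qquad
X_0=\frac1{32}\begin{pmatrix}3&0&6&0\\0&13&0&6\\6&0&13&0\\0&6&0&3\end{pmatrix}.
$$

The pair $(\operatorname{tr}X_0U,\operatorname{tr}X_0V)$ equals $(2,-1)$ in the first case and $(\frac12+\frac34i,\ \frac12-\frac34i)$ in the second. In both cases $L_0(X_0)=(1,0,1,-1)$.

It follows that, for small $\epsilon$, the map $L_\epsilon$ is onto and the equation $L_\epsilon(X)=(1,-\epsilon,1,-1)$ has a positive definite solution near $X_0$. This equation says that $\operatorname{tr}XW^j=(-1)^j$, or equivalently $\operatorname{tr}XT^j=\delta_{j0}$, for $0\le j\le3$.

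Fix from now on an $\epsilon$ small enough for Steps 2 and 3. Surjectivity gives the following property.

(P) *Every point of $\mathbb R\times\mathbb C^3$ sufficiently close to $(1,0,0,0)$ has the form $(\operatorname{tr}YT^j)_{j=0}^3$ with $Y$ Hermitian positive definite.*

*Step 4: Select the remaining eigenvalues.* Let $n=N-4$. If $n=0$, this step is void. For distinct nonzero $\lambda_1,\dots,\lambda_n$ that are not roots of $\chi$, define

$$
\ell_j(z)=\frac{\chi(z)}{\chi(\lambda_j)}\prod_{l\ne j}\frac{z-\lambda_l}{\lambda_j-\lambda_l},\qquad
w_j=\ell_j(0)=\frac{\chi(0)}{\chi(\lambda_j)}\prod_{l\ne j}\Big(1-\frac{\lambda_j}{\lambda_l}\Big)^{-1}.
$$

We claim that for all large $R$ the $\lambda_j$ can be chosen so that

$$
|\lambda_j|\ge R,\qquad(-1)^{s+1}\lambda_j^s\in\Gamma,\qquad0<w_j\le C|\lambda_j|^{-4}, \tag{8}
$$

with $C$ independent of $R$. For $\mathbb K=\mathbb R$, the set of $\lambda_j$ will be closed under conjugation.

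For $\mathbb K=\mathbb C$, take $\lambda_j=R^je^{i\theta_j}$. Then

$$
w_j=\chi(0)\,\lambda_j^{-4}\,h_j\prod_{l<j}(-\lambda_l/\lambda_j).
$$

Here $h_j$ is a smooth function of $\rho=1/R$ and the angles near $\rho=0$, and $h_j=1$ at $\rho=0$. Thus $w_j>0$ exactly when

$$
(j+3)\theta_j-\sum_{l<j}(\pi+\theta_l)-\arg h_j\in2\pi\mathbb Z. \tag{9}
$$

At $\rho=0$ these equations can be solved one after another. We take $\theta_1=\pi/2$. For $j\ge2$ the solutions $\theta_j$ are spaced $2\pi/(j+3)$ apart, so one of them satisfies $|\theta_j-\pi/2|\le\pi/5$.

At $\rho=0$, the Jacobian of (9) with respect to the angles is triangular with diagonal entries $j+3$. By the implicit function theorem, the solution continues to small $\rho>0$. The limiting angles satisfy $|2\theta_j-\pi|\le2\pi/5$, so $-\lambda_j^2\in\Gamma$ for large $R$. This proves (8).

For $\mathbb K=\mathbb R$, let $r=\lfloor n/2\rfloor$. Take the pairs $R^je^{\pm i\theta_j}$, $1\le j\le r$, and add the point $R^{r+1}$ if $n$ is odd. The weight of $\lambda=R^je^{i\theta_j}$ is

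$$
\chi(0)\,\lambda^{-4}\,h_j\,\frac{ie^{-i\theta_j}}{2\sin\theta_j}\prod_{l<j}\frac{R^{2l}}{\lambda^2},
$$

where again $h_j$ is smooth and equals 1 at $\rho=0$. This weight is positive if

$$
(2j+3)\theta_j-\arg h_j=\pi/2.
$$

At $\rho=0$ the solution is $\theta_j=\pi/(4j+6)$. It continues to small $\rho>0$, since the Jacobian is diagonal and nonsingular. The limiting angles satisfy $3\theta_j\le3\pi/10$, so $\lambda^3\in\Gamma$ for large $R$.

Conjugate points have conjugate weights. The weight of $R^{r+1}$ is positive, because $\chi(R^{r+1})>0$ and the other factors occur in conjugate pairs. It is also $O(R^{-4(r+1)})$. Thus (8) holds in this case as well.

*Step 5: Assemble the matrix.* For $\mathbb K=\mathbb C$ let $B=\operatorname{diag}(\lambda_j)$. For $\mathbb K=\mathbb R$ let $B$ be the direct sum of the blocks

$$
\begin{pmatrix}\operatorname{Re}\lambda&-\operatorname{Im}\lambda\\ \operatorname{Im}\lambda&\operatorname{Re}\lambda\end{pmatrix}, \tag{10}
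$$

one for each conjugate pair, and of the real eigenvalue if there is one. In both cases $B$ has orthonormal eigenvectors $y_1,\dots,y_n$ with $\mathbf 1^Ty_j\ne0$, where $\mathbf 1=(1,\dots,1)^T$.

By (8), $\sum_jw_j\lambda_j^k=O(1/R)$ for $0\le k\le3$, and this sum is real for $k=0$. Fix $R$ so large that Lemma 2.3 applies to $B$ and that (P) provides a positive definite $Y$ with

$$
\operatorname{tr}YT^k=\delta_{k0}-\sum_jw_j\lambda_j^k,\qquad0\le k\le3.
$$

We then have

$$
\operatorname{tr}Yp(T)+\sum_jw_jp(\lambda_j)=p(0)\qquad\text{whenever }\deg p\le N-1. \tag{11}
$$

Indeed, (11) holds for $\deg p\le3$ by the choice of $Y$. It holds for $p=\ell_j$ because $\ell_j(T)=0$ and $\ell_j(\lambda_l)=\delta_{jl}$. Division by $\chi$ and Lagrange interpolation show that these polynomials span all polynomials of degree at most $N-1$.

Now define

$$
A=\begin{pmatrix}T&\eta\,e_1\mathbf 1^T\\0&B\end{pmatrix},\qquad X=Y\oplus\sum_jw_jy_jy_j^* .
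$$

When $n=0$, this means $A=T$ and $X=Y$. By Lemma 2.3 and Proposition 2.2, we can fix $\eta>0$ so small that $0\notin F_{s,\mathbb C}(A)$.

It remains to show that $A$ is $(N-1)$-indefinite. Suppose that $\deg f\le N-1$, that $f(0)=0$, and that $(f(A))_H$ is nonnegative definite. Since $X$ is block diagonal, (11) gives $\operatorname{tr}Xf(A)=0$. Since $X$ is positive definite, it follows that $(f(A))_H=0$.

The matrix $f(A)$ is therefore skew-Hermitian and block upper triangular, hence block diagonal. For the same reason the upper triangular matrix $f(T)$ is diagonal. It commutes with $T$, whose superdiagonal has no zero entry, so $f(T)=\mu I$ for some $\mu$.

The off-diagonal block of the identity $f(A)A=Af(A)$ now reads

$$
\mu\,e_1\mathbf 1^T=e_1\mathbf 1^Tf(B).
$$

Applying it to $y_j$ gives $f(\lambda_j)=\mu$. Thus $f-\mu$ is divisible by $\chi(z)\prod_j(z-\lambda_j)$, which has degree $N$. Hence $f$ is constant, and $f=f(0)=0$. This proves Theorem 4.1. □

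Combining Theorem 4.1, Proposition 3.1, and the monotonicity of the bounds, we obtain the classification announced in §1.

**COROLLARY 4.2.** *Let $1\le s\le m$. There exists $A\in\mathbb K^{N\times N}$ with $\psi_{s,\mathbb K}(A)<\varphi_m(A)=1$ if and only if $s\ge s_{\mathbb K}$ and $N\ge\max\{4,m+1\}$. In that case such matrices contain a nonempty open subset of $\mathbb K^{N\times N}$.*

## 5. Rates of convergence.

The eigenvalues chosen in §4 grow geometrically, and that construction gives no useful estimate of $1-\psi_s$. We now place the eigenvalues more economically, at the cost of roughly doubling the order of the matrix.

Throughout this section, except in Proposition 5.4, $T$ is the real block fixed in §4. It satisfies (7), and it is 3-indefinite by Step 5 with $N=4$.

**THEOREM 5.1.** *There is a constant $c>0$ with the following property. For every $m\ge1$ there is a real normal matrix $B$ of order at most $2m+2$ such that $A=T\oplus B$ satisfies*

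$$
\psi_{3,\mathbb R}(A)\le\psi_{3,\mathbb C}(A)\le1-\frac cm,\qquad\varphi_m(A)=1 .
$$

### 5.1. A region on which GMRES(3) converges.

Let $\Sigma$ be the closed sector $|\arg\sigma|\le\pi/6$, including its vertex. For $k\ge1$ define

$$
D_1=\{(1+\sigma)^3:\sigma\in\Sigma\},\qquad M_k(t)=\frac{kt}{k+t},\qquad\Omega_k=\{z:\ z^3\in M_k(D_1)\}.
$$

The set $\Omega_k$ consists of three lobes and is symmetric about the real axis.

For $t=(1+\sigma)^3\in D_1$, expanding the cube gives

$$
\operatorname{Re}t\ge1+2|\sigma|+|\sigma|^2\ge|t|^{2/3}\ge1. \tag{12}
$$

If $z^3=M_k(t)$, then $z^{-3}=1/t+1/k$. Hence $|z|^{-3}\le2$ and $\operatorname{Re}z^{-3}\ge1/k$. Moreover, by (12) and convexity,

$$
\operatorname{Re}z^{-3}\ge|t|^{-4/3}+k^{-4/3}\ge\tfrac12|z|^{-4}.
$$

Every $z\in\Omega_k$ therefore satisfies

$$
|z|^3\ge\tfrac12,\qquad\operatorname{Re}z^3\ge\tfrac12|z|^2,\qquad\operatorname{Re}z^3\ge|z|^6/k. \tag{13}
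$$

**LEMMA 5.2.** *There are constants $R,c_0>0$ such that $\psi_{3,\mathbb C}(T\oplus B)\le1-c_0/k$ for every $k\ge1$ and every normal $B$ with spectrum in $R\Omega_k$.*

*Proof.* By (7) and compactness, there are $L\ge1$ and $0<\delta\le\frac12$ such that

$$
\operatorname{Re}x^*T^3x+L(|x^*T^2x|+|x^*Tx|)\ge\delta\|x\|^2\qquad\text{for all }x\in\mathbb C^4.
$$

Given $v=(x,y)$, we can thus choose $f(z)=z^3+c_2z^2+c_1z$, with $|c_1|=|c_2|=L$, so that

$$
\operatorname{Re}x^*f(T)x\ge\delta\|x\|^2.
$$

Note that $\|f(T)\|$ is bounded independently of $x$.

Take $R=8L$. For $\lambda\in R\Omega_k$, (13) gives $|\lambda|\ge1$ and

$$
|f(\lambda)-\lambda^3|\le2L|\lambda|^2\le\tfrac12\operatorname{Re}\lambda^3.
$$

Using (13) again, we get

$$
\operatorname{Re}f(\lambda)\ge\tfrac12\operatorname{Re}\lambda^3\ge\tfrac12,\qquad|f(\lambda)|^2\le\tfrac94|\lambda|^6\le5kR^3\operatorname{Re}f(\lambda).
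$$

Adding the contributions of the two blocks of $A=T\oplus B$ yields

$$
\operatorname{Re}v^*f(A)v\ge\delta\|v\|^2,\qquad\|f(A)v\|^2\le Ck\operatorname{Re}v^*f(A)v,
$$

where $C$ depends only on $T$. With $\tau=1/(Ck)$ we obtain

$$
\|v-\tau f(A)v\|^2\le\|v\|^2-\tau\operatorname{Re}v^*f(A)v\le(1-\tau\delta)\|v\|^2.
$$

The result follows with $c_0=\delta/(2C)$. □

### 5.2. Polynomials with nonnegative real part on the region.

The next lemma says that a polynomial of degree much less than $k$ with nonnegative real part on $\Omega_k$ is close to a cubic near the origin. The proof is a Bernstein–Walsh argument with an explicit comparison function.

**LEMMA 5.3.** *Let $m_\nu\ge1$ and $m_\nu/k_\nu\to0$. Let $f_\nu$ be nonzero polynomials with $\deg f_\nu\le m_\nu$ and $\operatorname{Re}f_\nu\ge0$ on $\Omega_{k_\nu}$. Then, after multiplication by positive constants, a subsequence of $f_\nu$ converges locally uniformly in $\mathbb C$ to a nonzero polynomial of degree at most three.*

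*Proof.* We omit the index $\nu$ and assume that $k$ is large and $m\le k$. The letter $C$ denotes absolute constants.

The three points with $z^3=M_k(8)$ are interior to $\Omega_k$. By the open mapping theorem, $f$ does not vanish there. Normalize $f$ so that

$$
\max\{|f(z)|:\ z^3=M_k(8)\}=1. \tag{14}
$$

We first bound $f$ on a smaller region. For $\operatorname{Re}\xi>0$, the point $t=(1+\xi^{1/3})^3$ lies in $D_1$. Let $z(\xi)$ be any of the three analytic cube roots of $M_k(t)$. The function $f(z(\xi))$ has nonnegative real part, and its modulus at $\xi=1$ is at most 1. Carathéodory's inequality, transferred to the half-plane, gives

$$
|f(z(\xi))|\le\frac{|\xi+1|+|\xi-1|}{|\xi+1|-|\xi-1|}\le\frac{(1+|\xi|)^2}{\operatorname{Re}\xi}.
$$

Let $D_2=\{(2+\sigma)^3:\sigma\in\Sigma\}\subset D_1$. The point $t=(2+\sigma)^3$ corresponds to $\xi=(1+\sigma)^3$. Here $|\xi|\le|t|$, and $\operatorname{Re}\xi\ge1$ by (12). Thus $|f(z)|\le(1+|t|)^2$ whenever $z^3=M_k(t)$ and $t\in D_2$.

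Write $f(z)=\sum_{j=0}^2z^jg_j(z^3)$. Averaging over the cube roots of unity and using $|z|^3\ge\frac12$, we get

$$
|g_j(M_k(t))|\le2(1+|t|)^2,\qquad t\in D_2. \tag{15}
$$

We next extend this bound to $G=\mathbb C\setminus D_2$. A point of $\partial G$ has the form $t=(2+\sigma)^3$ with $\sigma\in\Sigma$ and $\operatorname{Re}\sigma^3=0$. Hence

$$
0<\operatorname{Re}t\le8+12|\sigma|+6|\sigma|^2\le6|t|^{2/3}.
$$

For large $k$ this implies $|k-t|\ge k/2$ on $\partial G$. Consequently

$$
\log\Big|\frac{k+t}{k-t}\Big|\le\frac{2k\operatorname{Re}t}{|k-t|^2}\le\frac{48}k|t|^{2/3},\qquad t\in\partial G. \tag{16}
$$

The interior of $D_2$ contains the ray $(8,\infty)$, so the principal branch $h(t)=(27-t)^{2/3}$ is analytic near $\overline G$. That interior also contains all sufficiently large points of each sector $|\arg t|\le\theta$ with $\theta<\pi/2$. Therefore $|\arg(27-t)|\le\pi/2+o(1)$ as $t\to\infty$ in $\overline G$. It follows that

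$$
\operatorname{Re}h(t)\ge\tfrac13|t|^{2/3}-C,\qquad t\in\overline G. \tag{17}
$$

Consider

$$
\Phi(t)=g_j(M_k(t))\Big(\frac{k+t}{k-t}\Big)^m(27-t)^{-3}\exp\Big(-\frac{144\,m}k\,h(t)\Big).
$$

The singularity at $t=-k$ is removable, because $\deg g_j\le m$. So $\Phi$ is analytic near $\overline G$. It tends to zero at infinity in $\overline G$, and (15)–(17) give $|\Phi|\le C$ on $\partial G$. By the maximum principle, $|\Phi|\le C$ on $G$.

For $|t|\le k/2$ we have $|(k-t)/(k+t)|\le1+4|t|/k$. Combining the bound on $\Phi$ with (15), we obtain

$$
|g_j(M_k(t))|\le C(1+|t|)^3\exp\big(C\tfrac mk(1+|t|)\big),\qquad|t|\le k/2.
$$

If $|z|^3\le k/3$, then $z^3=M_k(t)$ for some $t$ with $|t|\le\frac32|z|^3$. Hence

$$
|f(z)|\le C(1+|z|)^{11}\exp\big(C\tfrac mk(1+|z|^3)\big),\qquad|z|^3\le k/3 .
$$

Since $m/k\to0$, Montel's theorem gives a subsequence that converges locally uniformly to an entire function $f_\infty$ of polynomial growth. Thus $f_\infty$ is a polynomial. It is nonzero by (14), because $M_k(8)\to8$.

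Finally, $M_k(t)\to t$, so $\operatorname{Re}f_\infty\ge0$ on $1+\Sigma$. This sector has opening $\pi/3$. A leading term of degree four or more would have negative real part along some direction in $\Sigma$. Hence $\deg f_\infty\le3$. □

### 5.3. Construction and sharpness.

*Proof of Theorem* 5.1. Let $R$ be as in Lemma 5.2, and define

$$
K_{m,k}=F_{m,\mathbb R}(T)\cup\{(\operatorname{Re}\lambda,\dots,\operatorname{Re}\lambda^m):\ \lambda\in R\Omega_k\}\subset\mathbb R^m .
$$

We claim that there is an integer $\kappa\ge1$ such that $0\in\operatorname{cvx}K_{m,\kappa m}$ for every $m$.

Suppose not. For each $\nu\ge1$ there is then an $m_\nu$ for which the origin lies outside $\operatorname{cvx}K_{m_\nu,\nu m_\nu}$. A separating hyperplane yields a nonzero real polynomial $f_\nu$, with $\deg f_\nu\le m_\nu$ and $f_\nu(0)=0$, such that

- $(f_\nu(T))_H$ is nonnegative definite, and
- $\operatorname{Re}f_\nu\ge0$ on $R\Omega_{\nu m_\nu}$.

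Apply Lemma 5.3 to the polynomials $f_\nu(Rz)$. After scaling, a subsequence of $f_\nu$ converges locally uniformly to a nonzero polynomial $f$ with $\deg f\le3$ and $f(0)=0$. Derivatives converge as well, so $f_\nu(T)\to f(T)$ along this subsequence. Hence $(f(T))_H$ is nonnegative definite. This contradicts the 3-indefiniteness of $T$ and proves the claim.

By Carathéodory's theorem on convex hulls, the origin is a convex combination of at most $m+1$ points of $K_{m,\kappa m}$. Let $B$ be the direct sum of the blocks (10) for those $\lambda$ that occur, and let $A=T\oplus B$.

The $j$th power of the block (10) has diagonal entries $\operatorname{Re}\lambda^j$. All the points used therefore belong to $F_{m,\mathbb R}(A)$, and Theorem 2.1 gives $\varphi_m(A)=1$. The spectrum of $B$ lies in $R\Omega_{\kappa m}$, so Lemma 5.2 gives the bound on $\psi_{3,\mathbb C}(A)$ with $c=c_0/\kappa$. □

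For matrices of this form, the order $1/m$ cannot be improved.

**PROPOSITION 5.4.** *Let $A=T\oplus B$, where $T$ is any matrix of order $d$ and $B$ is normal. If $\varphi_m(A)=1$, then $\psi_{s,\mathbb C}(A)\ge1-3ds/m$.*

*Proof.* We may assume that $m\ge ds$ and that $\theta=\psi_{s,\mathbb C}(A)<1$. For each eigenvalue $\mu$ of $T$, the normal matrix $\mu\oplus B$ is the restriction of $A$ to an invariant subspace. The two bounds in (1) agree for normal matrices when $m=s$ [5], [7]. Hence there is a polynomial $p_\mu$ of degree at most $s$, with $p_\mu(0)=1$, such that $|p_\mu|\le\theta$ at $\mu$ and on the spectrum of $B$.

Let $l=\lfloor m/(ds)\rfloor$, and set

$$
P(z)=\prod_\mu\frac{p_\mu(z)^l-p_\mu(\mu)^l}{1-p_\mu(\mu)^l},
$$

where the eigenvalues of $T$ are repeated according to algebraic multiplicity. Then $\deg P\le m$, $P(0)=1$, and $P(T)=0$. Therefore

$$
1=\varphi_m(A)\le\|P(A)\|\le\Big(\frac{2\theta^l}{1-\theta^l}\Big)^d .
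$$

This forces $\theta^l\ge\frac13$. Since $l\ge m/(2ds)$, we conclude that $1-\theta\le(\log3)/l\le3ds/m$. □

## 6. Observations and open questions.

We record some consequences and limitations of these results.

1. For fixed $s\ge s_{\mathbb K}$, convergence of GMRES($s$) for all initial vectors gives no bound on the degree of a contractive polynomial preconditioner beyond the trivial bound $N-1$. This happens on a set of positive measure in every dimension $N\ge4$.

2. The value $s=2$ separates the two fields. For real matrices, $\psi_{2,\mathbb R}(A)<1$ implies $\varphi_2(A)<1$. For complex matrices of order $N\ge4$, the condition $\psi_{2,\mathbb C}(A)<1$ does not even imply $\varphi_{N-1}(A)<1$.

3. As in [2], failure of a preconditioner refers here to the norm of $I-Aq(A)$, that is, to a single cycle. We make no claim about its spectral radius.

4. Proposition 5.4 concerns only a block of fixed order joined to a normal matrix. We have not proved that $1-\psi_{3,\mathbb C}(A)=O(1/m)$ for all matrices with $\varphi_m(A)=1$. We also leave open whether the rate in Theorem 5.1 can be attained with $N=m+1$, or by GMRES(2) over $\mathbb C$.

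## 7. Conclusions.

We have determined all dimensions, restart lengths, and degrees $m\ge s$ for which restarted GMRES can converge for every initial vector while ideal GMRES stagnates. In every dimension $N\ge4$, three real steps or two complex steps per cycle can succeed where every fixed preconditioner of degree at most $N-2$ fails to give a strict contraction. Choosing the polynomial from the current residual therefore gives an advantage that no dimension-independent increase in degree can replace.

## REFERENCES

[1] L. Brickman, *On the field of values of a matrix*, Proc. Amer. Math. Soc., 12 (1961), pp. 61–66.

[2] V. Faber, W. Joubert, E. Knill, and T. Manteuffel, *Minimal residual method stronger than polynomial preconditioning*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 707–729.

[3] V. Faber, J. Liesen, and P. Tichý, *Properties of worst-case GMRES*, SIAM J. Matrix Anal. Appl., 34 (2013), pp. 1500–1519.

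[4] V. Faber, J. Liesen, and P. Tichý, *Matrix best approximation in the spectral norm*, arXiv:2506.09687, 2025.

[5] A. Greenbaum and L. Gurvits, *Max-min properties of matrix factor norms*, SIAM J. Sci. Comput., 15 (1994), pp. 348–358.

[6] A. Greenbaum and L. N. Trefethen, *GMRES/CR and Arnoldi/Lanczos as matrix approximation problems*, SIAM J. Sci. Comput., 15 (1994), pp. 359–368.

[7] W. Joubert, *A robust GMRES-based adaptive polynomial preconditioning algorithm for nonsymmetric linear systems*, SIAM J. Sci. Comput., 15 (1994), pp. 427–439.

[8] P.-S. Lau, C.-K. Li, and Y.-T. Poon, *The joint numerical range of commuting matrices*, Studia Math., 267 (2022), pp. 241–259.

[9] V. Müller and Y. Tomilov, *In search of convexity: diagonals and numerical ranges*, arXiv:2010.09129, 2020.

[10] Y. Saad and M. H. Schultz, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Stat. Comput., 7 (1986), pp. 856–869.

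[11] K.-C. Toh, *GMRES vs. ideal GMRES*, SIAM J. Matrix Anal. Appl., 18 (1997), pp. 30–36.

[12] I. Zavorin, D. P. O'Leary, and H. Elman, *Complete stagnation of GMRES*, Linear Algebra Appl., 367 (2003), pp. 165–183.
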